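\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bag}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\codim}{codim}

\title{Explicit Sparse LDL and LU Factorization at Any Rank via Tree
Decomposition: Algorithms and Lower Bounds on Fill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric $n\times n$ matrix with a given tree decomposition of width $\tau$
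has an implicit LDL factorization computable in $O(n\tau^{\omega-1})$ field
operations, where matrix multiplication costs $O(n^\omega)$ and $2<\omega<3$.
The explicit factor has been known to be computable at this cost when the
nullity $\nu$ is $O(\tau)$. We treat arbitrary nullity. Let $N=2n/\tau$. Over
any field and for any fixed $\epsilon>0$, we compute an explicit LDL
factorization deterministically in
\[
O\big(n\tau^{\omega-1}+\nu\tau\min\{\tau^\epsilon\log N,\
\tau(1+\log^*n-\log^*\tau)\}\big)
\]
field operations. We also show that rank deficiency can force additional fill.
Whenever $\tau$ and $N$ exceed an absolute constant, there are matrices of
treewidth at most $\tau$ for which every pivot order yields
$\Omega(n\tau\min\{\tau,\log N\})$ nonzeros if the field is infinite, and
$\Omega(n\tau\min\{\tau,\log N/\log\log N\})$ if it is finite. Our algorithms
match the first bound on fill when $\tau$ is at least a fixed iterated
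logarithm of $n$. Over every field, cost $O(n\tau^{\omega-1})$ is attainable at
all ranks if $\tau\ge(\log n)^\gamma$ for a fixed $\gamma>1/(\omega-2)$, and is
unattainable if $\tau\to\infty$ and $\tau\le(\log n)^\gamma$ for a fixed
$\gamma<1/(\omega-2)$. The same results hold for rank-revealing LU.
\end{abstract}

\section{Introduction}

Sparse Cholesky factorization owes its efficiency to the fact that every
diagonal pivot of a positive definite matrix is usable, so that the elimination
order can be read off from the separators of the graph~\cite{LRT79}. For an
$n\times n$ matrix with a tree decomposition of width $\tau$, the factor has
$O(n\tau)$ nonzeros and costs $O(n\tau^{\omega-1})$ operations, where $n\times
n$ matrices are multiplied in $O(n^\omega)$ operations. For indefinite or
singular matrices, and over finite fields, a planned pivot may vanish and have to
be delayed~\cite{DR83}. Fomin, Lokshtanov, Pilipczuk, Saurabh, and
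Wrochna~\cite{FLPSW18} showed that pathwidth or tree-partition width $\tau$
still allows a pivoted LU factorization with $O(n\tau)$ nonzeros in
$O(n\tau^2)$ operations. For treewidth $\tau$, they obtained a product of
several permutation and echelon matrices in $O(n\tau^3)$ operations. By passing
to a path decomposition, they also obtained an ordinary LU factorization with
$O(n\tau\log n)$ nonzeros in $O(n\tau^2\log^2n)$ operations. F\"urer, Hoppen,
and Trevisan compute a congruent diagonal matrix~\cite{FHT25a}, and the pivot
columns of a row echelon form~\cite{FHT25b}, in $O(n\tau^2)$ operations.

The closest prior work is that of Solomonik~\cite{Sol25}, who reaches the
Cholesky cost $O(n\tau^{\omega-1})$ over any field. His algorithm has since
been applied to the simulation of Clifford circuits~\cite{PS25}. It removes
(``peels'') linearly dependent rows as soon as they are detected and returns
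$L$ as a product of sparse transformations. It gives $L$ itself at the same
cost if the nullity $\nu=n-\rank(A)$ is $O(\tau)$. Solomonik asks for algorithms
or lower bounds for the explicit factor at larger nullity, and notes that even
cost $O(n\tau^2)$ is unresolved. We provide both algorithms and lower bounds.
Over infinite fields, they determine the worst-case fill up to a factor
$O(\log^*n)$.

The difficulty lies in the dependent rows. Such a row never serves as a pivot,
yet it can collect $\Theta(\tau)$ entries of $L$ at every level of the tree. Our
first algorithm accepts this fill and computes it cheaply. The dependent rows
form taller blocks as they move up the tree, and the cost per row of a
rectangular matrix product falls as the block grows. Our second algorithm avoids
most of the fill when $\tau$ is small. It takes the delayed pivots from left to
right, so that each nonzero of a dependent row is responsible for only $O(\tau)$
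entries of $L$, however many levels are processed together. For the lower
bounds, we use only that the columns of $L$ are a triangular basis of the column
space. We construct column spaces in which every such basis has many dense
vectors at every scale of the tree.

Write $N=2n/\tau$ and $\lambda=1+\log^*n-\log^*\tau$. Then $\lambda=O(1)$
whenever $\tau$ is at least a fixed iterated logarithm of $n$, such as
$\log\log\log n$. Our algorithms are deterministic, work over any field, and
take the tree decomposition as input. After the background in
Section~\ref{sec:bg}, we establish the following:
\begin{itemize}
\item in Section~\ref{sec:rect}, an explicit LDL with
$O(n\tau+\nu\tau\log N)$ nonzeros at cost
$O(n\tau^{\omega-1}+\nu\tau^{1+\epsilon}\log N)$, for any fixed $\epsilon>0$
(Theorem~\ref{thm:rect}),
\item in Section~\ref{sec:sweep}, an explicit LDL with
$O(n\tau+\nu\tau^2\lambda)$ nonzeros at cost
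$O(n\tau^{\omega-1}+\nu\tau^2\lambda)$ (Theorem~\ref{thm:sweep}), along with
the LU versions of both bounds,
\item in Section~\ref{sec:lb}, for $\tau$ and $N$ above an absolute constant,
matrices for which every rank-revealing LDL or LU factorization has
$\Omega(n\tau\min\{\tau,\log N\})$ nonzeros over an infinite field, and
$\Omega(n\tau\min\{\tau,\log N/\log\log N\})$ over a finite field, including
GF(2) (Theorem~\ref{thm:lb}).
\end{itemize}
Thus the restriction on nullity in~\cite{Sol25} can be dropped when $\tau$ is
above a polylogarithmic threshold, whose exponent we determine, but it cannot be
dropped in general. We attain cost $O(n\tau^2)$ at every rank when
$\lambda=O(1)$. For smaller $\tau$ we miss that cost by a factor $O(\log^*n)$.
All arithmetic is exact, and we make no claims about numerical stability.

\section{Background}
\label{sec:bg}

\subsection{Notation and Cost Model}

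We adopt the algebraic setting of~\cite{Sol25}. The field $\F$ carries an
involution $a\mapsto a^*$, possibly the identity. We write $A^H$ for the
conjugate transpose and call $A$ $H$-symmetric if $A^H=A$. The graph of $A$ has
an edge for each off-diagonal nonzero, and we identify its vertices with
indices. The submatrix on rows $I$ and columns $J$ is $A[I,J]$. The treewidth of
a rectangular matrix $B$ is that of
\[
A_B=\begin{bmatrix}0&B^H\\ B&0\end{bmatrix}.
\]

Cost is the number of field operations, including zero tests and the writing of
output entries. As in~\cite{Sol25}, we do not count work on index sets or on the
tree. We fix any $\omega\in(2,3)$ such that $n\times n$ matrices over $\F$ can
be multiplied at cost $O(n^\omega)$. At the same cost one can find a row basis
of an $n\times n$ matrix~\cite{IMH82}, and an LDL factorization of an
$H$-symmetric one (see~\cite{DP18} and~\cite[Theorem~4.2]{Sol25}). Logarithms
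are to base 2 unless indicated, and $1\le\tau\le n$.

\subsection{LDL by Block Elimination}
\label{sec:elim}

All factorizations in this paper are rank-revealing. An LDL factorization of an
$H$-symmetric matrix of rank $r$ is $P^TAP=LDL^H$. Here $P$ is a permutation
matrix, $L\in\F^{n\times r}$ is unit lower trapezoidal, and $D$ is nonsingular
and block diagonal. Each $1\times1$ block of $D$ records the elimination of a
vertex with nonzero diagonal entry. Each $2\times2$ block is antidiagonal and
records the elimination of an edge whose endpoints have zero diagonal entries.
An LU factorization of a matrix of rank $r$ is $P^TBQ=LU$, where $L$ is unit
lower trapezoidal with $r$ columns and $U$ is upper trapezoidal with $r$ rows.
A factorization is \emph{explicit} if the nonzero entries of its factors are
listed.

Our algorithms maintain a Schur complement $S$, initially $A$. To
\emph{eliminate} a set $I$ with $S[I,I]$ nonsingular, we order $I$ so that
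$S[I,I]=L_ID_IL_I^H$, append $S[:,I]L_I^{-H}D_I^{-1}$ to $L$ and $D_I$ to $D$,
and set
\begin{equation}\label{eq:elim}
S\gets S-S[:,I]\,S[I,I]^{-1}S[I,:].
\end{equation}
The rows and columns in $I$ become zero and are discarded. Once $S=0$, listing
the eliminated vertices first gives an LDL factorization. The nullity of $S$
always equals the nullity $\nu$ of $A$. Since~\eqref{eq:elim} applies one linear
map to all rows, it preserves every linear relation among them.

\subsection{Tree Decompositions with Levels}

We need a balanced tree in which the number of nodes decays geometrically with
the level. It is supplied by Frederickson's multilevel
clustering~\cite{Fre97}, whose short analysis we include.

\begin{lemma}\label{lem:tree}
Let $\beta=11/12$. A tree decomposition of width at most $\tau$ can be
transformed into a rooted one with bags of size at most $k=\Theta(\tau)$, in
which every node has at most two children, all leaves are at level $0$, and
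level $a$ has $O(N\beta^a)$ nodes. In particular, the root is at level
$O(\log N)$.
\end{lemma}

\begin{proof}
We may start from a decomposition of maximum degree 3 with $O(N)$ bags of size
at most $s=O(\tau)$ (see~\cite{GGKS24} and~\cite[Section~5.1]{Sol25}). Call a
tree edge contractible if the degrees of its ends sum to at most 4. Consider a
tree with $M\ge3$ nodes, of which $M_3$ have degree 3. It has $M_3+2$ pendant
edges and at least $M-1-3M_3$ edges with no end of degree 3. Edges of both kinds
are contractible, so at least $M/4$ edges are, and this also holds for $M=2$.
Each contractible edge meets at most two other edges. A maximal matching of
contractible edges therefore has size at least $M/12$, and contracting it keeps
all degrees at most 3. Repeat until one node is left.

The nodes present after $a$ rounds form level $a$ of the new tree. Each is a
cluster of original bags with at most three outgoing tree edges. Hence at most
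$3s$ vertices occur both inside and outside the cluster; call them its boundary.
Leaves keep their bags, and every other node receives the union of the
boundaries of its children. The nodes containing a given vertex then form the
smallest subtree connecting the leaves that contain it. We thus have a tree
decomposition with bags of size at most $6s$.
\end{proof}

Fix this decomposition. Let $\bag_t$ be the bag at node $t$, and write
$t'\preceq t$ if $t'$ lies in the subtree rooted at $t$. Let $\tp(v)$ be the
highest node whose bag contains $v$, and put
\[
\rho(t)=\{v:\tp(v)=t\},\qquad \partial t=\bag_t\setminus\rho(t),\qquad
V_t=\{v:\tp(v)\preceq t\}.
\]
Vertices sharing a bag have comparable tops. The vertices of $\partial t$ have
their tops at proper ancestors of $t$, and they include all neighbors of $V_t$
outside $V_t$.

\begin{definition}[Reduced Schur Complement]
The matrix $S$ is \emph{reduced to level $a$} if no vertex with top above level
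$a$ has been eliminated and, for each node $t$ at level $a$, the rows of the
remaining vertices $Z_t\subseteq V_t$ are supported in $\partial t$. We call
these vertices \emph{delayed}, and keep a set $Z_t^0\subseteq Z_t$ indexing a
basis of their rows.
\end{definition}

We regard $A$ as reduced to level $-1$. A matrix reduced to the level of the
root is zero. The sets $V_t$ at one level are pairwise nonadjacent, so
eliminations within $V_t$ change only the block on $V_t\cup\partial t$. Thus the
nodes of a level can be treated separately. Moreover, if $S$ is reduced to level
$a$, then two vertices with tops above that level are adjacent in $S$ only if
they share a bag. Since each row in $Z_t\setminus Z_t^0$ depends on rows in
$Z_t^0$, we also have
\begin{equation}\label{eq:null}
|Z_t^0|\le k,\qquad \sum_{t\text{ at level }a}|Z_t\setminus Z_t^0|\le\nu .
\end{equation}

\section{Explicit LDL via Rectangular Matrix Multiplication}
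\label{sec:rect}

Algorithm~\ref{alg:node} is a multifrontal step with delayed
pivots~\cite{DR83}. As in~\cite{Sol25}, only a basis of the delayed rows takes
part in the choice of pivots. Where~\cite{Sol25} peels the other delayed rows,
we carry them along and update them by tall matrix products.

\begin{algorithm}[ht]
\caption{Node-Step($t$)}\label{alg:node}
\begin{algorithmic}[1]
\Require For each child $t'$ of $t$, the rows in $Z_{t'}$ are supported in
$\partial t'$ and have basis $Z_{t'}^0$.
\Ensure The same holds for $t$.
\State $Z=\bigcup_{t'}Z_{t'}$, \ $Z^0=\bigcup_{t'}Z^0_{t'}$, \
$X=\rho(t)\cup Z^0$.
\State Compute a dense LDL of $S[X,X]$, and let $I$ be its set of
$\rank(S[X,X])$ pivots.
\State Eliminate $I$ from $S$.
\State $Z_t=(\rho(t)\cup Z)\setminus I$. Let $Z_t^0$ index a row basis of
$S[X\setminus I,\partial t]$.
\end{algorithmic}
\end{algorithm}

The next lemma follows from a theorem of Lotti and Romani~\cite{LR83}. We derive
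it in Appendix~\ref{app:tall}.

\begin{lemma}\label{lem:tall}
For each fixed $\epsilon\in(0,\omega-2)$ there is $\delta\in(0,1)$ such that a
$w\times k$ matrix can be multiplied by a $k\times k$ matrix at cost
\[
T(w,k)=O\big(k^\omega+k^\omega(w/k)^{1-\delta}+wk^{1+\epsilon}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:node}
Algorithm~\ref{alg:node} is correct. With $w_t=|Z\setminus Z^0|$, it adds
$O(k^2+w_tk)$ nonzeros to $L$ and costs $O(k^\omega+T(w_t,k))$.
\end{lemma}

\begin{proof}
The rows in $\rho(t)\cup Z$ are supported in $\bag_t\cup Z$. Because
$|I|=\rank(S[X,X])$, the elimination makes $S[X\setminus I,X\setminus I]$ zero.
Row relations are preserved, so the rows in $Z\setminus Z^0$ are now
combinations of those in $X\setminus I$. By symmetry the same is true of the
columns. Hence $S[Z_t,Z_t]=0$, and $Z_t^0$ is a basis for all rows in $Z_t$.

We have $|I|\le|X|\le3k$, and the new columns of $L$ are supported in
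$\bag_t\cup Z$, a set of size at most $3k+w_t$. Since $S[Z_t,Z_t]$ is known to
vanish, only the block $S[\bag_t\cup Z,\partial t]$ and its mirror image need
updating. This block and the new columns are obtained from dense operations of
order $O(k)$ and a constant number of products of $w_t\times O(k)$ by
$O(k)\times O(k)$ matrices.
\end{proof}

\begin{theorem}\label{thm:rect}
Let $A\in\F^{n\times n}$ be $H$-symmetric with nullity $\nu$, and let a tree
decomposition of its graph of width at most $\tau$ be given. For any fixed
$\epsilon>0$, an explicit LDL factorization of $A$ with $O(n\tau+\nu\tau\log N)$
nonzeros can be computed at cost
\[
O(n\tau^{\omega-1}+\nu\tau^{1+\epsilon}\log N).
\]
Reducing $A$ only to level $a$ obeys the same bounds with $a+1$ in place of
$\log N$.
\end{theorem}

\begin{proof}
We may assume $\epsilon<\omega-2$. Apply Algorithm~\ref{alg:node} level by
level. Level $b$ has $N_b=O(N\beta^b)$ nodes, and $\sum_tw_t\le\nu$ on this level
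by~\eqref{eq:null}. By concavity,
\[
\sum_{t\text{ at level }b}(w_t/k)^{1-\delta}\le
N_b^\delta(\nu/k)^{1-\delta}=O(N\beta^{\delta b}).
\]
The level therefore costs $O(Nk^\omega\beta^{\delta b}+\nu k^{1+\epsilon})$ and
contributes $O(Nk^2\beta^b+\nu k)$ nonzeros. Summing over $b$ gives the bounds.
\end{proof}

The cost is $O(n\tau^{\omega-1})$ whenever
$\nu=O(n\tau^{\omega-2-\epsilon}/\log N)$. For small $\epsilon$ this range
includes $\nu=O(\tau)$ and $\nu=O(n/\log N)$, and it includes every $\nu$ once
$\tau^{\omega-2-\epsilon}\ge\log N$.

\section{Explicit LDL via Left-to-Right Sweeps}
\label{sec:sweep}

We now advance through many levels at once, at a cost of $O(k^2)$ for each
dependent row. The other vertices pay a polynomial in the number of levels. This
is affordable high in the tree, where few of them remain.

\subsection{The Sweep}

Let $S$ be reduced to level $a\ge0$, and let $g$ be a node at level $a+d$, with
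$d\ge1$. The letter $\ell$ will range over the descendants of $g$ at level $a$,
ordered from left to right by a depth-first traversal. Put
$Z=\bigcup_\ell Z_\ell$ and $Z^0=\bigcup_\ell Z_\ell^0$, and let $W$ consist of
the vertices in $V_g$ with tops above level $a$. For $t\preceq g$ above level
$a$, define the enlarged bag
\[
\bag_t^+=\partial g\cup\bigcup_{t\preceq t'\preceq g}\rho(t'),\qquad
|\bag_t^+|\le K:=kd .
\]

The sweep eliminates pairs $\{p,u\}$ with $p\in Z$, $u\in W$, and $S[p,u]\ne0$,
until $S[Z,W]=0$. Such a pivot block is nonsingular because $S[p,p]=0$. With
$s=S[:,u]$ and $y^H=S[p,:]/S[p,u]$, the update~\eqref{eq:elim} reads
\begin{equation}\label{eq:pair}
S\gets S-sy^H-ys^H+S[u,u]\,yy^H,
\end{equation}
and both new columns of $L$ are combinations of $s$ and $y$. As $y$ vanishes on
$Z$, the block $S[Z,Z]$ stays zero, and each $i\in Z$ undergoes the row
operation
\begin{equation}\label{eq:row}
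S[i,:]\gets S[i,:]-S[i,u]\,y^H .
\end{equation}
This is the elementary step of the null-space method for saddle-point
systems~\cite{Sch09,Sol25}. We visit the rows from left to right and pivot on the
lowest available column. Rules of this kind are used to reveal rank
profiles~\cite{DPS17}, and in~\cite{FLPSW18} for path and tree-partition
decompositions. On a general tree the rule does create fill, which
Lemma~\ref{lem:cross} below controls.

Algorithm~\ref{alg:sweep} does not carry out~\eqref{eq:row} on the delayed rows
themselves. It keeps their initial values $C$ and applies the row operations to
unit vectors.

\begin{algorithm}[ht]
\caption{Sweep($g,a$)}\label{alg:sweep}
\begin{algorithmic}[1]
\Require The rows in each $Z_\ell$ are supported in $\partial\ell$ and have
basis $Z_\ell^0$.
\Ensure The remaining rows in $Z$ are supported in $\partial g$.
\State $C=S[Z,W\cup\partial g]$, and $R_v=e_v^T$ for all
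$v\in W\cup\partial g$.
\For{each $\ell$, from left to right}
 \For{each $p\in Z_\ell^0$}
  \State $r=\sum_{v\in\partial\ell}C[p,v]R_v$. \label{li:r}
  \If{$r$ has a nonzero entry in $W$}
   \State Choose $u\in W$ with $r[u]\ne0$ and $\tp(u)$ lowest. Set
   $y^H=r/r[u]$.
   \State $\Pi=\{v\in W:\ell\preceq\tp(v)\preceq\tp(u)\}$.
   \State $s[Z']=\sum_{v\in\Pi}C[Z',v]\,R_v[u]$, where
   $Z'=\bigcup_{\ell'\text{ not left of }\ell}Z_{\ell'}$. \label{li:s}
   \State Take $s=0$ on $Z\setminus Z'$ and $s=S[:,u]$ on $W\cup\partial g$.
   \State Eliminate $\{p,u\}$, performing~\eqref{eq:pair} only on the block
   $W\cup\partial g$. \label{li:up}
   \State $R_v\gets R_v-R_v[u]\,y^H$ for all $v\in\Pi$. \label{li:R}
  \EndIf
 \EndFor
 \State Store $S[i,\partial g]=\sum_{v\in\partial\ell}C[i,v]R_v[\partial g]$ for
 the remaining $i\in Z_\ell$. \label{li:fin}
\EndFor
\end{algorithmic}
\end{algorithm}

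\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} computes the correct columns of $L$ and the correct
Schur complement, and it ends with $S[Z,W]=0$. At each pivot, $y$ is supported
in $\bag^+_{\tp(u)}$. Throughout, vertices of $W$ that are adjacent in $S$ have
comparable tops.
\end{lemma}

\begin{proof}
Let $\hat R_v$ be the row obtained if line~\ref{li:R} is applied to every $v$ at
every pivot. Call $\ell$ finished once its iteration has ended. We maintain the
following invariants, in which $S$ denotes the true Schur complement.
\begin{enumerate}
\item[(i)] $S[i,:]=\sum_vC[i,v]\hat R_v$ for $i\in Z$.
\item[(ii)] $\hat R_v$ is supported in $\bag^+_{\tp(v)}$ for $v\in W$, and
$\hat R_v=R_v=e_v^T$ for $v\in\partial g$.
\item[(iii)] $R_v=\hat R_v$ whenever some unfinished $\ell$ lies below $\tp(v)$.
\item[(iv)] The rows in $Z_\ell$ vanish on $W$ for every finished $\ell$.
\end{enumerate}
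They hold initially. By (i)--(iii), line~\ref{li:r} gives $r=S[p,:]$, and every
vertex in its support has its top on the path from $\ell$ to the root. The
choice of $u$ thus puts the support of $y$ in $\bag^+_{\tp(u)}$.

Consider $v\in W\setminus\Pi$ with an unfinished node below $\tp(v)$. If
$\tp(v)$ is a proper ancestor of $\tp(u)$, then $\hat R_v[u]=0$ by (ii).
Otherwise the subtree of $\tp(v)$ lies to the right of $\ell$. Then $v$ has never
belonged to $\Pi$, so $\hat R_v=R_v=e_v^T$ with $v\ne u$, and again
$\hat R_v[u]=0$. Consequently line~\ref{li:R} preserves (iii), and
line~\ref{li:s} omits only zero terms from (i). Together with (iv), this shows
$s=S[:,u]$.

Invariant (i) is preserved by~\eqref{eq:row}. For (ii), $\hat R_v$ changes only
if $\hat R_v[u]\ne0$. In that case $\tp(v)\preceq\tp(u)$, and so
$\bag^+_{\tp(u)}\subseteq\bag^+_{\tp(v)}$. For (iv), each row $p\in Z_\ell^0$
vanishes on $W$ after its turn, and~\eqref{eq:row} never alters a row that
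vanishes on $W$. The other rows in $Z_\ell$ remain combinations of these. It
also follows that line~\ref{li:fin} stores final values.

Finally, an entry of $S[W,W]$ changed by~\eqref{eq:pair} joins a vertex whose top
is $\tp(u)$ or an ancestor of it to a vertex whose top is comparable with
$\tp(u)$. These two tops are comparable.
\end{proof}

\begin{lemma}\label{lem:cross}
Each $v\in W$ belongs to $\Pi$ for at most $k$ pivots.
\end{lemma}

\begin{proof}
By~\eqref{eq:row}, the row $r$ used at a pivot $\{p,u\}$ is $C[p,:]$ plus a
combination of earlier pivot rows of $C$. It is nonzero at $u$ and zero at the
earlier pivot columns. Hence the pivot rows of $C$ are linearly independent.

Let $t=\tp(v)$, and let $W'$ consist of the vertices of $W$ with tops strictly
below $t$. Suppose $v\in\Pi$ at the pivot $\{p,u\}$. Then $p\in V_t$, and $r$
vanishes on $W'$ by Lemma~\ref{lem:sweep}. In the expression of $r$ through
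pivot rows of $C$, retain only the rows indexed by $V_t$, and call the result
$\phi_p$. The discarded rows vanish on $W'$, so $\phi_p$ does too. The retained
rows are supported in $W'\cup\bag_t$, so $\phi_p$ is supported in $\bag_t$.
Each $\phi_p$ involves $C[p,:]$ with coefficient 1 and involves no later pivot
row. These vectors are therefore independent, and there are at most
$|\bag_t|\le k$ of them.
\end{proof}

\subsection{Sparse LDL and LU Algorithms}

\begin{proposition}\label{prop:phase}
A Schur complement reduced to level $a\ge0$ can be reduced to level $a+d$ at cost
$O(\nu k^2+n\beta^ak^2d^3)$.
\end{proposition}

\begin{proof}
For each node $g$ at level $a+d$, first run Algorithm~\ref{alg:sweep}, storing
the columns of $C$ and the vector $s$ in sparse form. By Lemma~\ref{lem:cross},
line~\ref{li:s} uses each column of $C$ at most $k$ times. Its total cost is
therefore $O(k\nnz(C))=O(k^2|Z|)$. This also bounds the cost of forming the
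entries of $L$ in the rows $Z$, and the cost of line~\ref{li:fin}.
Lines~\ref{li:r} and~\ref{li:R} cost $O((|Z^0|+|W|)kK)$ in total. By
Lemma~\ref{lem:sweep}, the rest of line~\ref{li:up} costs $O(K(k+c_u))$, where
$c_u$ counts the vertices of $W$ whose tops are comparable with $\tp(u)$. Since
$\sum_uc_u\le2K|W|$, the sweep costs
\[
O\big(k^2|Z|+K^2(|Z^0|+|W|)\big).
\]

By Lemma~\ref{lem:sweep}, the enlarged bags now give a tree decomposition of the
principal submatrix on the remaining vertices of $W\cup\partial g$. Apply
Algorithm~\ref{alg:node} to this submatrix at levels $a+1,\dots,a+d$, using the
enlarged bags and leaving $\partial g$ uneliminated. The rows in $Z$ vanish on
$W$, so they are unchanged and receive no entries of $L$. With classical matrix
multiplication, a node costs $O(K^3+w_tK^2)$, and the $w_t$ sum to at most $|W|$
on each level. Afterwards every remaining row of $V_g$ is supported in
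$\partial g$. Ordinary elimination finds a basis $Z_g^0$ at cost
$O(k^2(|Z|+|W|))$.

It remains to sum over $g$. There are $O(N\beta^a)$ nodes at levels $a$ and
above. Hence $\sum_g(|Z^0|+|W|)=O(n\beta^a)$, and
$\sum_g|Z|\le\nu+O(n\beta^a)$ by~\eqref{eq:null}. Substituting $K=kd$ gives the
bound.
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $A\in\F^{n\times n}$ be $H$-symmetric with nullity $\nu$, and let a tree
decomposition of its graph of width at most $\tau$ be given. With
$\lambda=1+\log^*n-\log^*\tau$, an explicit LDL factorization of $A$ with
$O(n\tau+\nu\tau^2\lambda)$ nonzeros can be computed at cost
\[
O(n\tau^{\omega-1}+\nu\tau^2\lambda).
\]
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:rect} to reduce $A$ to level
$a_0=\lceil2\log_{1/\beta}k\rceil$, or to the root if that is lower. This costs
$O(n\tau^{\omega-1}+\nu\tau^2)$ and produces $O(n\tau+\nu\tau^2)$ nonzeros. Then
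apply Proposition~\ref{prop:phase} along the levels
\[
a_{j+1}=a_j+\lceil\beta^{-a_j/6}\rceil ,
\]
cutting the last step off at the root. Step $j$ costs
$O(\nu k^2+nk^2\beta^{a_j/2})$, which also bounds the number of nonzeros it
produces. The $a_j$ are increasing integers, so the second terms sum to
$O(nk^2\beta^{a_0/2})=O(nk)$.

After a constant number of steps, $a_j$ is large enough that
$a_{j+2}\ge2^{a_j}$. From then on, $\log^*a_j$ grows by at least one every two
steps. As $a_0=\Omega(\log\tau)$ and the root is at level $O(\log N)$, there are
$O(\lambda)$ steps.
\end{proof}

The passage from LDL to LU is the one used in~\cite{Sol25}.

\begin{corollary}\label{cor:lu}
Let $B$ have $n$ rows and columns in total, and let a tree decomposition of
$A_B$ of width at most $\tau$ be given. An explicit LU factorization of $B$ can
be computed within the bounds of Theorem~\ref{thm:rect}, and within those of
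Theorem~\ref{thm:sweep}, with $\nu=n-2\rank(B)$.
\end{corollary}

\begin{proof}
Factor $A_B$, whose nullity is $\nu$. Its diagonal is zero, so the first pivot
is an edge, that is, a nonzero entry of $B$. Eliminating it leaves $A_{B'}$,
where $B'$ is the Schur complement of that entry in $B$. Up to scaling and
conjugation, the two columns added to $L$ are the pivot column and the pivot row
of $B$. By induction, the LDL factor splits into the two factors of an LU
factorization.
\end{proof}

\section{Lower Bounds on Fill}
\label{sec:lb}

The notation for trees and sets in this section is independent of the preceding
ones. We first give a criterion for large fill, and then meet it separately over
infinite and finite fields.

\subsection{Triangular Bases and a Family of Matrices}

Vectors $c_1,\dots,c_J$ form a \emph{triangular sequence} with pivots
$p_1,\dots,p_J$ if $c_j[p_j]\ne0$ and $c_j[p_i]=0$ for all $i<j$. Such vectors
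are independent, and every subsequence is again triangular.

\begin{lemma}\label{lem:tri}
If every triangular basis of the column space of $B$ has at least $f$ nonzeros,
then $\nnz(L)\ge f$ in every LU factorization of $B$ and in every LDL
factorization of $A_B$.
\end{lemma}

\begin{proof}
In either factorization, the columns of $PL$ are a triangular basis of the
column space of the factored matrix. This settles LU. For $A_B$, divide the
$2\rank(B)$ basis vectors according to which of the two block rows contains the
pivot, and restrict each vector to that block row. We obtain triangular
sequences in the column spaces of $B$ and $B^H$. Neither is longer than
$\rank(B)$, so both are bases.
\end{proof}

We describe $B$ as a linear map. Take a complete $\Delta$-ary tree of height $h$,
with $\Delta\ge2$, and integers $M\ge\kappa$ with $\kappa$ divisible by 16. Each
internal node $g$ has a vector of variables $z_g\in\F^\kappa$ and a matrix
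$G_g\in\F^{M\times\kappa}$. The $M$ coordinates of $G_gz_g$ are the
\emph{signals} of $g$. Each signal is \emph{seen} by a prescribed nonempty set of
leaves under $g$. Each leaf $\ell$ contributes $R$ rows to $B$, obtained by
applying a matrix $E_\ell$ to the vector of all signals that it sees. Thus $B$
has $m=R\Delta^h$ rows.

We require that $E_\ell x$ have at least $R/8$ nonzeros for every $x\ne0$. If the
leaf sees $s\le R/4$ signals, such a matrix exists. Over an infinite field, take
a Vandermonde matrix. Over a field with $Q$ elements, the Gilbert--Varshamov
argument applies. At most $2^{0.544R}Q^{R/8}\le Q^{0.67R}$ vectors have fewer
than $R/8$ nonzeros, so a random matrix fails with probability at most
$Q^{s-0.33R}<1$.

Suppose that, for every node $g$, the signals of proper ancestors of $g$ that are
seen under $g$ involve at most $\kappa'$ variables. Then
\begin{equation}\label{eq:tw}
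\text{the treewidth of $B$ is at most }\kappa+\kappa'.
\end{equation}
Indeed, let the bag of $g$ consist of those variables and the variables of $g$
itself. For each row, attach to its leaf a copy of the leaf's bag with that row
added.

Three definitions are needed at an internal node $g$.
\begin{itemize}
\item A signal of a proper ancestor is \emph{partial} at $g$ if it is seen by
some but not all leaves under $g$.
\item A vector $z\in\F^\kappa$ is \emph{thin} if fewer than a quarter of the
leaves under $g$ see a nonzero coordinate of $G_gz$.
\item For a set $\mathcal P$ of rows under $g$, the subspace
$Y_g(\mathcal P)\subseteq\F^M$ consists of those $y$ for which all rows in
$\mathcal P$ can be made zero in the following way. The signals of $g$ are set
to $y$, and the non-partial signals of its proper ancestors are set to zero. The
partial signals, and the variables of the proper descendants of $g$, may be
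chosen freely.
\end{itemize}
Note that $Y_g(\mathcal P)$ does not depend on $G_g$ or on the matrices of the
ancestors of $g$.

\begin{proposition}\label{prop:count}
Suppose that the following hold at every internal node $g$.
\begin{enumerate}
\item[(H1)] At most $\kappa/8$ signals are partial at $g$.
\item[(H2)] Whenever $\codim Y_g(\mathcal P)\ge\kappa/2$, the thin vectors $z$
with $G_gz\in Y_g(\mathcal P)$ span a space of dimension at most $\kappa/8$.
\end{enumerate}
Then every triangular basis of the column space of $B$ has at least
$m\kappa h/512$ nonzeros.
\end{proposition}

\begin{proof}
If $\mathcal P$ contains all rows under $g$, then $Y_g(\mathcal P)=0$. Vectors in
$\ker G_g$ are thin, so (H2) gives $\dim\ker G_g\le\kappa/8$. Restrict each $z_g$
to a complement $\mathcal Z_g$ of $\ker G_g$, so that
$\dim\mathcal Z_g\ge7\kappa/8$. Then $B$ maps $\bigoplus_g\mathcal Z_g$
bijectively onto its column space. Let $d_g$ be the sum of $\dim\mathcal Z_{g'}$
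over the internal nodes $g'$ in the subtree rooted at $g$.

Fix a triangular basis and a depth $i\in\{0,\dots,h-1\}$. Call a basis vector
\emph{light} if it has fewer than $\theta_i=m/(32\Delta^i)$ nonzeros. Let $g$
have depth $i$, and let $p_1,\dots,p_J$ be the pivots under $g$ that belong to
light vectors, in their order. We claim that
\begin{equation}\label{eq:J}
J\le d_g-\kappa/8 .
\end{equation}

Let $\mathcal X$ be the space of assignments to the partial signals at $g$ and to
the restricted variables in the subtree rooted at $g$. By (H1),
$\dim\mathcal X\le d_g+\kappa/8$. With the other ancestor signals set to zero,
each row under $g$ is a linear functional on $\mathcal X$. A leaf that sees a
nonzero signal contributes at least $R/8$ nonzeros. So, for a light vector, fewer
than a quarter of the leaves under $g$ see a nonzero signal. In particular, its
component $z_g$ is thin, and every signal seen by all leaves under $g$ is zero.
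Our $J$ vectors therefore give elements $x_1,\dots,x_J\in\mathcal X$ that
produce the same values on the rows under $g$.

Let $\mathcal K_j\subseteq\mathcal X$ be the common kernel of $p_1,\dots,p_j$.
Triangularity gives $x_j\in\mathcal K_{j-1}\setminus\mathcal K_j$. Thus the $x_j$
are independent and $\dim\mathcal K_j=\dim\mathcal X-j$. The projection $\pi$
onto $\mathcal Z_g$ satisfies
\[
\pi\mathcal K_j=\{z\in\mathcal Z_g:G_gz\in Y_g(\{p_1,\dots,p_j\})\}.
\]
The codimension of $\pi\mathcal K_j$ in $\mathcal Z_g$ starts at 0, grows by at
most one per step, and is at most $\codim Y_g(\{p_1,\dots,p_j\})$. If it never
reaches $\kappa/2$, then $\dim\mathcal K_J\ge3\kappa/8$. Otherwise choose $j$ at
which it equals $\kappa/2$. Then $\dim\pi\mathcal K_j\ge3\kappa/8$, whereas
$\pi x_{j+1},\dots,\pi x_J$ span at most $\kappa/8$ dimensions by (H2). So
$x_{j+1},\dots,x_J$ lie in a subspace of $\mathcal K_j$ of codimension at least
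$\kappa/4$. In both cases $J\le\dim\mathcal X-\kappa/4$, which
proves~\eqref{eq:J}.

The basis has at least $\sum_gd_g$ vectors, where the sum is over the $\Delta^i$
nodes at depth $i$. By~\eqref{eq:J}, at least $\Delta^i\kappa/8$ of them have
$\theta_i$ or more nonzeros. Since $\Delta\ge2$, the number of nonzeros in a
vector is at least half the sum of the thresholds $\theta_i$ that it reaches. The
total is therefore at least
\[
\frac12\sum_{i=0}^{h-1}\frac{\Delta^i\kappa}{8}\,\theta_i=\frac{m\kappa h}{512}.
\qedhere
\]
\end{proof}

To keep the treewidth small, the rows of $G_g$ must be sparse. We take their
supports from a disperser, whose existence is a standard probabilistic
fact~\cite{Sip88}.

\begin{lemma}\label{lem:disp}
For every integer $D\ge1$ there is a $q$ with the following property. For every
$\mu\ge1$ there are sets $S_1,\dots,S_{D\mu}\subseteq\{1,\dots,\mu\}$ of size at
most $q$, such that each subset of size at least $\mu/16$ is disjoint from fewer
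than $\mu/16$ of them.
\end{lemma}

\begin{proof}
Form each $S_c$ from $q$ independent uniform samples. The probability of failure
is at most $2^{\mu}2^{D\mu}(15/16)^{q\mu/16}$, which is below 1 for large enough
$q$.
\end{proof}

\subsection{Infinite Fields}

\begin{proposition}\label{prop:inf}
There is an absolute constant $q$ such that the following holds. Let $\F$ be
infinite, let $\kappa\ge16$ be a power of two, and let $h\le\kappa$ and
$R\ge8\kappa$. Then there is a matrix $B$ as above with $\Delta=32$ that
satisfies (H1) and (H2) and has treewidth at most $(1+2q)\kappa$.
\end{proposition}

\begin{proof}
Let $M=2\kappa$, and take $q$ and $S_1,\dots,S_M$ from Lemma~\ref{lem:disp} with
$D=2$ and $\mu=\kappa$. Row $c$ of each $G_g$ will be supported in $S_c$. Divide
$[0,1)$ into $M$ equal half-open intervals, one for each signal of $g$. Divide it
again into equal half-open intervals, one for each leaf under $g$ in
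left-to-right order. A leaf sees a signal if their intervals meet.

All these intervals are dyadic. Hence the leaves under a node see
$\max\{1,M/32^i\}$ signals of its ancestor at distance $i\ge1$, and these signals
are partial only if $M/32^i>1$. At most $M/31\le\kappa/8$ signals are thus
partial, which is (H1). At most $\kappa/8+h\le2\kappa$ ancestor signals are seen
under any node. So the matrices $E_\ell$ exist, and~\eqref{eq:tw} gives the bound
on treewidth.

For a set $U$ of columns, let $\mathcal N(U)=\{c:S_c\cap U\ne\emptyset\}$. Fix a
matrix $\Gamma$ with $M$ columns and a nonempty $U$. We claim that a generic $G$
with the prescribed pattern satisfies
\begin{equation}\label{eq:gen}
\rank\Gamma[:,\mathcal N(U)]\ge|U|\quad\Longrightarrow\quad
\Gamma Gz\ne0\text{ for all $z$ with support exactly $U$}.
\end{equation}
Work over the algebraic closure, and assume the rank condition. For a fixed $z$
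with support $U$, the linear map $G\mapsto Gz$ is onto the vectors supported in
$\mathcal N(U)$. So $\Gamma Gz=0$ imposes at least $|U|$ independent linear
conditions on $G$. Up to scaling, $z$ ranges over a variety of dimension $|U|-1$.
The exceptional $G$ therefore lie in a proper algebraic subset, as claimed.

Since $\F$ is infinite, a matrix over $\F$ can avoid any finite number of such
subsets. Choose the matrices $G_g$ from the bottom of the tree upwards.
Require~\eqref{eq:gen} for every $U$, for every coordinate projection $\Gamma$,
and for one matrix $\Gamma_{\mathcal P}$ with kernel $Y_g(\mathcal P)$ for each
$\mathcal P$.

A thin vector $z$ has support $U$ of size less than $\kappa/16$. Otherwise
$|\mathcal N(U)|>2\kappa-\kappa/16$, while $G_gz$ has fewer than $M/4=\kappa/2$
nonzeros. Then $G_gz$ would vanish on more than $\kappa\ge|U|$ coordinates of
$\mathcal N(U)$, contradicting~\eqref{eq:gen} for the projection onto these
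coordinates.

Suppose now that (H2) fails for $\mathcal P$. The supports of the thin vectors in
$\ker(\Gamma_{\mathcal P}G_g)$ then cover more than $\kappa/8$ indices. Adding
these supports one at a time, we reach a union $U$ with
$\kappa/16\le|U|<\kappa/8$. As $\F$ is infinite, some combination of the
corresponding vectors has support exactly $U$. But
$\rank\Gamma_{\mathcal P}[:,\mathcal N(U)]\ge\kappa/2-\kappa/16\ge|U|$, which
contradicts~\eqref{eq:gen}.
\end{proof}

\subsection{Finite Fields}

Over a finite field, we cannot make $G_g$ generic with respect to every set of
pivots. We instead use a tree of larger degree. The spaces $Y_g(\mathcal P)$ then
split into small blocks, and there are few enough of them for a union bound.

\begin{proposition}\label{prop:fin}
There is an absolute constant $q$ such that the following holds. Let $\F$ be
finite, let $h\ge1$ and $b\ge4$ be integers, and let $\kappa=256bh$ and
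$R\ge8\kappa$. Then there is a matrix $B$ as above with $\Delta=2048h$ that
satisfies (H1) and (H2) and has treewidth at most $(1+q)\kappa$.
\end{proposition}

\begin{proof}
Let $Q=|\F|$ and $a=256b$. Split $z\in\F^\kappa$ into $h$ blocks
$z[1],\dots,z[h]\in\F^a$. Take $q$ and $S_1,\dots,S_\Delta$ from
Lemma~\ref{lem:disp} with $D=2048$ and $\mu=h$. Let
$G^{(1)},\dots,G^{(\Delta)}$ be independent, uniformly random linear maps, where
$G^{(c)}$ maps the blocks in $S_c$ to $\F^b$. Every node $g$ uses the matrix $G$
obtained by stacking them, so $M=\Delta b=8\kappa$ and $\Delta\le2\kappa$. The
signals $G^{(c)}z_g$ are seen by exactly the leaves under the $c$th child of $g$.

No signal is partial, so (H1) holds. At most $hb\le\kappa$ ancestor signals are
seen under a node, and they involve at most $hqa=q\kappa$ variables. So the
matrices $E_\ell$ exist, and~\eqref{eq:tw} gives the bound on treewidth.
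Different children have no free variables in common. Hence
$Y_g(\mathcal P)=Y_1\times\dots\times Y_\Delta$ for some subspaces
$Y_c\subseteq\F^b$. By enlarging these, it suffices to prove the conclusion of
(H2) for all such products with $\sum_c\codim Y_c=\kappa/2$. We exclude two
events.

The first event is that some thin vector has at least $h/16$ nonzero blocks. For
a fixed $z$ with this many nonzero blocks, at least $3\Delta/4$ of the vectors
$G^{(c)}z$ are independent and uniform. If $z$ is thin, at least $\Delta/2$ of
these vanish. The event thus has probability at most
$Q^\kappa2^\Delta Q^{-b\Delta/2}\le Q^{-\kappa}$.

For the second event, let $t=a/16=16b$. Call a sequence $z^1,\dots,z^t$ in
$\F^\kappa$ \emph{staggered} if each of the sets
\[
U_i=\big\{x:z^i[x]\notin\operatorname{span}(z^1[x],\dots,z^{i-1}[x])\big\}
\]
has size in $[h/16,h/8)$. The event is that $Gz^1,\dots,Gz^t$ lie in a common
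product $Y_1\times\dots\times Y_\Delta$ of codimension $\kappa/2$, for some
staggered sequence. We bound its probability in three steps.
\begin{itemize}
\item A product is specified by the codimensions of its factors and by $\kappa/2$
functionals on $\F^b$. There are at most
$2^{\Delta+\kappa/2}Q^{b\kappa/2}\le Q^{2b\kappa}$ choices.
\item Given its predecessors, $z^i$ is specified by $U_i$, its blocks in $U_i$,
and its other blocks, each of which lies in a known space of dimension less than
$t$. There are at most $2^hQ^{ah/8}Q^{th}\le Q^{\kappa/4}$ choices.
\item Fix a product and a staggered sequence. For each $c$, consider the $z^i$
with $U_i\cap S_c\ne\emptyset$. Their restrictions to the blocks in $S_c$ are
linearly independent, so their images under $G^{(c)}$ are independent and
uniform. Each $U_i$ misses fewer than $h/16$ of the sets $S_c$. Hence all the
$Gz^i$ lie in the product with probability at most
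$Q^{-t(\kappa/2-bh/16)}\le Q^{-7t\kappa/16}$.
\end{itemize}
The second event thus has probability at most
$Q^{2b\kappa-3t\kappa/16}=Q^{-b\kappa}$. Fix a $G$ for which neither event
occurs.

Suppose that the thin vectors mapped into some product of codimension $\kappa/2$
span a space $\mathcal T$ with $\dim\mathcal T>\kappa/8$. We obtain a
contradiction by building a staggered sequence in $\mathcal T$. Given
$z^1,\dots,z^{i-1}$ with $i\le t$, let $\sigma$ be the map that reduces each
block $x$ modulo the span of $z^1[x],\dots,z^{i-1}[x]$. Its kernel has dimension
at most $th=\kappa/16$, so $\dim\sigma\mathcal T>\kappa/16=ah/16$. A subspace of
dimension $e$ contains a vector with at least $e$ nonzero coordinates. Hence,
for some $z\in\mathcal T$, the vector $\sigma z$ has more than $h/16$ nonzero
blocks. Write $z$ as a sum of thin vectors in $\mathcal T$, each of which has
fewer than $h/16$ nonzero blocks. The first partial sum whose image under
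$\sigma$ has at least $h/16$ nonzero blocks has an image with fewer than $h/8$.
Take this partial sum as $z^i$.
\end{proof}

\subsection{Worst-Case Fill and Cost}

\begin{theorem}\label{thm:lb}
There are absolute constants $c,C>0$ such that the following holds for every
field $\F$ and all integers $\tau\ge C$ and $n\ge C\tau$. There is a matrix $B$
over $\F$, with $n$ rows and columns in total and treewidth at most $\tau$, such
that every LU factorization of $B$ and every LDL factorization of $A_B$ satisfies
\[
\nnz(L)\ge
\begin{cases}
c\,n\tau\min\{\tau,\log N\}&\text{if $\F$ is infinite},\\
c\,n\tau\min\{\tau,\log N/\log\log N\}&\text{if $\F$ is finite}.
\end{cases}
\]
\end{theorem}

\begin{proof}
If $\F$ is infinite, use Proposition~\ref{prop:inf}. Let $\kappa$ be the largest
power of two not exceeding $\tau/(1+2q)$, and let
$h=\min\{\kappa,\lfloor\log_{32}(n/(16\tau))\rfloor\}$. If $\F$ is finite, use
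Proposition~\ref{prop:fin}. Let $h$ be the largest integer with
$1024(1+q)h\le\tau$ and $(2048h)^h\le n/(16\tau)$, and let
$b=\lfloor\tau/(256(1+q)h)\rfloor\ge4$.

In both cases, for large $C$, we have $\kappa=\Theta(\tau)$ and treewidth at most
$\tau$, and $h$ is within a constant factor of the stated minimum. Also
$\Delta^h\le n/(16\tau)$, so we may take
$R=\lfloor n/(2\Delta^h)\rfloor\ge8\tau\ge8\kappa$. The matrix then has between
$n/4$ and $n/2$ rows and at most $\kappa\Delta^h\le n/16$ columns. Append zero
rows to reach the total $n$. Proposition~\ref{prop:count} and
Lemma~\ref{lem:tri} give the result.
\end{proof}

\begin{corollary}
Let $\F$ be infinite, $\tau\ge C$, and $n\ge C\tau$. Let $f(n,\tau)$ be the
largest number of nonzeros in a sparsest LDL factor, over all $H$-symmetric
$n\times n$ matrices of treewidth at most $\tau$. Then
\[
\Omega(n\tau\min\{\tau,\log N\})\le f(n,\tau)\le
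O(n\tau\min\{\lambda\tau,\log N\}).
\]
The two bounds agree up to a constant factor if $\tau$ is at least a fixed
iterated logarithm of $n$. The same holds for LU.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:rect}, \ref{thm:sweep}, and~\ref{thm:lb} with
Corollary~\ref{cor:lu}.
\end{proof}

\begin{corollary}
Fix a field and a constant $\gamma>0$. Consider explicit LDL or LU factorization
at arbitrary rank, given a tree decomposition of width at most $\tau=\tau(n)$. If
$\gamma>1/(\omega-2)$ and $\tau\ge(\log n)^\gamma$, then cost
$O(n\tau^{\omega-1})$ is attainable. If $\gamma<1/(\omega-2)$,
$\tau\le(\log n)^\gamma$, and $\tau\to\infty$, then it is not.
\end{corollary}

\begin{proof}
In the first case, apply Theorem~\ref{thm:rect} and Corollary~\ref{cor:lu} with
$\epsilon=\omega-2-1/\gamma$. In the second case, $\tau^{\omega-2}$ is both
$o(\tau)$ and $o(\log N/\log\log N)$. By Theorem~\ref{thm:lb}, the size of the
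output alone is not $O(n\tau^{\omega-1})$.
\end{proof}

\section{Conclusion}

For singular matrices, explicit triangular factors can be asymptotically larger
than the implicit ones of~\cite{Sol25}, which take $O(n\tau)$ space. The same
examples show that the $O(n\tau)$ bound on fill for pathwidth
$\tau$~\cite{FLPSW18} does not extend to treewidth $\tau$ under any pivoting
rule. The additional fill can nevertheless be computed efficiently. Over an
infinite field, and for $\tau$ and $N$ above a constant, our cost exceeds the sum
of $n\tau^{\omega-1}$ and the worst-case output size by at most a factor
$O(\tau^\epsilon+\lambda)$.

Three gaps remain. We do not know whether the factor $\lambda$ can be removed
from Theorem~\ref{thm:sweep}, so cost $O(n\tau^2)$ is still open when $\tau$
grows more slowly than every iterated logarithm of $n$. Over finite fields and
for large $\tau$, our upper and lower bounds on fill differ by a factor
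$\log\log N$. Finally, the factor $\tau^\epsilon$ in Theorem~\ref{thm:rect} comes
from rectangular matrix multiplication, and we have no lower bound that accounts
for it.

\appendix
\section{Tall Matrix Products}
\label{app:tall}

Let $\omega(\alpha,1,1)$ be the exponent of the bilinear complexity of
multiplying an $n^\alpha\times n$ matrix by an $n\times n$ matrix over $\F$.
Lotti and Romani~\cite{LR83} proved that $\omega(\alpha,1,1)-\alpha\to1$ as
$\alpha\to\infty$. Thus, for each $\epsilon>0$, there are integers
$\alpha,q\ge2$ and a bilinear algorithm that multiplies a $q^\alpha\times q$
matrix by a $q\times q$ matrix using at most $q^{\alpha+1+\epsilon}$ products.

\begin{proof}[Proof of Lemma~\ref{lem:tall}]
Pad $k$ to a power of $q$. If $w\le k$, one square product suffices. Otherwise,
for $0\le j\le\log_qk$, let $w_j=kq^{(\alpha-1)j}$. Applying the bilinear
algorithm recursively to depth $j$ turns a $w_j\times k$ by $k\times k$ product
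into at most $q^{(\alpha+1+\epsilon)j}$ square products of order $k/q^j$. These
cost
\[
O\big(q^{(\alpha+1+\epsilon)j}(k/q^j)^\omega\big)
=O\big(w_jk^{\omega-1}q^{-(\omega-2-\epsilon)j}\big).
\]
The linear operations at depth $i$ cost $O(w_jkq^{\epsilon i})$. Their sum over
$i\le j$ is within the same bound, because $q^j\le k$.

Choose the largest $j\le\log_qk$ with $w_j\le w$, and split the tall matrix into
$\lceil w/w_j\rceil$ pieces. The total cost is
$O(wk^{\omega-1}q^{-(\omega-2-\epsilon)j})$. If $q^j=k$, this is
$O(wk^{1+\epsilon})$. Otherwise $w_{j+1}>w$, so
$q^j=\Omega((w/k)^{1/(\alpha-1)})$. The cost is then
$O(k^\omega(w/k)^{1-\delta})$ with
$\delta=(\omega-2-\epsilon)/(\alpha-1)\in(0,1)$.
\end{proof}

\end{document}
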